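# Strong Convergence of the Hybrid Extragradient-like Method with General Powers: Sharp Conditions on the Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $A:C\to H$ be monotone and Lipschitz continuous, and let $S:C\to C$. Naraghirad, Wong and Yao approximated a fixed point of $S$ that solves the variational inequality for $A$ by a hybrid method using $S^n$ at step $n$. We replace $S^n$ by $S^{m_n}$, where $m_n\to\infty$, and assume that a common solution exists. Under an arithmetic condition on $\{m_n\}$, the method converges strongly when $S$ is continuous and only the powers actually used are asymptotically nonexpansive in the intermediate sense. Such a mapping can have unbounded orbits. For the version that retains all cuts, we determine exactly which exponents guarantee convergence for this class. We also determine them for mappings that are asymptotically nonexpansive in the intermediate sense: the point mass at $1$ must be the only probability measure on the unit circle whose Fourier coefficients tend to $1$ along $\{m_n\}$. For the latter mappings no continuity is needed, provided fixed points are replaced by points $x$ with $S^nx\to x$.

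**Keywords:** Hybrid method; Extragradient method; Variational inequality; Asymptotically nonexpansive mapping in the intermediate sense; Rigidity sequence; Strong convergence.

**AMS subject classifications.** 47H05, 47H09, 47J25, 42A16.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $A:C\to H$ is *monotone* and *$k$-Lipschitz continuous*, with $k>0$:
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \forall x,y\in C.$$
We write $VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}$.

Let $\{m_n\}$ be a sequence of nonnegative integers. We call $S:C\to C$ *asymptotically nonexpansive along* $\{m_n\}$ if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ with
$$\|S^{m_n}x-S^{m_n}y\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\qquad\forall x,y\in C,\ n\ge0. \tag{1}$$
The case $m_n=n$ defines the mappings that are *asymptotically nonexpansive in the intermediate sense* [9], abbreviated ANI. An ANI mapping is asymptotically nonexpansive along every sequence tending to infinity, but it need not be continuous. Besides the fixed point set $F(S)$ we therefore use
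$$\widehat F(S)=\{x\in C:S^\ell x\to x\text{ as }\ell\to\infty\}.$$
If $S$ is continuous, or merely has closed graph, then $\widehat F(S)=F(S)$.

Nadezhkina and Takahashi [7] and Ceng, Hadjisavvas and Wong [4] gave strongly convergent hybrid methods for finding a point of $F(S)\cap VI(C,A)$ when $S$ is nonexpansive. Naraghirad, Wong and Yao [8, Theorem 1] treated uniformly continuous ANI mappings. They assumed $\sum\gamma_n<\infty$, a bounded solution set, and step sizes below $3/(8k\mu)$, where $\mu\in(0,1]$ is a parameter of the method. Ge [6] relaxed boundedness and convergence requirements of this kind by using variable coefficients. He also covered asymptotically strict pseudocontractions in the intermediate sense, but kept uniform continuity and a hypothesis on every power of $S$. Retaining all cuts is the shrinking projection method of Takahashi, Takeuchi and Kubota [11]; see also [2]. Sipoș [10] works with pairs of consecutive powers of an asymptotically nonexpansive mapping.

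We ask which powers of $S$ the method really needs. Theorem 1 extends [8, Theorem 1] to general exponents, removes uniform continuity, summability and boundedness, and raises the step size bound to $1/(k\mu)$. For continuous $S$ and suitable exponents, it imposes (1) only on the powers that are used. It covers exponents of arbitrarily slow growth, and mappings outside the classes of [6, 8].

Theorem 5 shows that our conditions on the exponents are necessary for the shrinking version. For the original version, it shows that our sufficient condition is sharp in terms of block lengths. To our knowledge these criteria are new. We do not characterize every individual exponent sequence for which the original version converges.

The conditions have counterparts in other subjects. They are related to rigidity sequences [1, 3], to sequences that tend to zero in a group topology on $\mathbb Z$ [1, 13], and to quasi-cyclic control [12].

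## 2. Strong convergence theorems

For a nonempty closed convex set $D\subset H$, the metric projection satisfies, for $x\in H$ and $y\in D$,
$$\langle x-P_Dx,y-P_Dx\rangle\le0,\qquad \|x-P_Dx\|^2+\|y-P_Dx\|^2\le\|x-y\|^2. \tag{2}$$

From now on $m_n\to\infty$. Let $r,h\ge1$ be integers. A finite interval $I$ of nonnegative integers is a *block of type* $(r,h)$ if it contains indices $n_1,\dots,n_r$, with repetitions allowed, such that
$$\gcd(m_{n_1},\dots,m_{n_r})=1,\qquad \sum_{i=1}^r\epsilon_im_{n_i}=h\quad\text{for some }\epsilon_i\in\{-1,0,1\}. \tag{3}$$
For example, an interval on which two of the exponents are consecutive integers has type $(2,1)$. Consider the following conditions.

**(E1)** There are pairwise disjoint blocks $I_1,I_2,\dots$ of one type with $\sum_j1/|I_j|=\infty$.

**(E2)** There are infinitely many pairwise disjoint blocks of one type.

**(E3)** The only Borel probability measure $\sigma$ on the unit circle $\mathbb T$ with $\int\zeta^{m_n}\,d\sigma(\zeta)\to1$ is the point mass at $1$.

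Clearly (E1) implies (E2). We shall see that (E2) implies (E3).

**Theorem 1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $S:C\to C$ satisfy (1), where $m_n\to\infty$. Suppose that $\Omega=\widehat F(S)\cap VI(C,A)$ is nonempty. Let $x_0\in C$ and $R\ge\operatorname{dist}(x_0,\Omega)$. Assume that*

(i) $0<\mu\le1$ *and* $0<a\le\lambda_n\le b<1/(k\mu)$;

(ii) $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$ *and* $0<\delta_n\le1$;

(iii) $\alpha_n\to0$, $\liminf\beta_n>0$ *and* $\delta_n\to1$.

*Consider the algorithm*
$$\begin{cases}
\hat y_n=P_C(x_n-\lambda_n\mu Ax_n-\lambda_n(1-\mu)Ay_n),\qquad y_n=(1-\delta_n)x_n+\delta_n\hat y_n,\\
t_n=P_C(x_n-\lambda_nAy_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nS^{m_n}t_n,\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n(R)\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases} \tag{4}$$
*where $e_n=2\lambda_n\|Ay_n\|\,\|y_n-\hat y_n\|$ and*
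$$\theta_n(s)=\alpha_n(s+\|x_n-y_n\|)^2+\beta_n\big(\gamma_ns^2+(1+\gamma_n)e_n+c_n\big).$$
*In the **CQ version**, $Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\}$. In the **shrinking version**, $Q_0=C$ and $Q_{n+1}=C_n\cap Q_n$. Suppose that one of the following holds:*

(a) *the CQ version is used, (E1) holds, and $S$ is continuous or ANI;*

(b) *the shrinking version is used, (E2) holds, and $S$ is continuous;*

(c) *the shrinking version is used, (E3) holds, and $S$ is ANI.*

*Then $\Omega$ is closed and convex, the algorithm is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $q=P_\Omega x_0$.*

*Proof.* Call a sequence $\{p_j\}$ of nonnegative integers *good* if $S$ is asymptotically nonexpansive along it. Composing two inequalities of the form (1) shows that a sum of good sequences is good.

Say that $\{u_j\}\subset C$ *returns along* $\{p_j\}$ if $\{p_j\}$ is good and $S^{p_j}u_j-u_j\to0$. We have
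$$\|S^{p_j+p_j'}u_j-u_j\|\le\|S^{p_j}S^{p'_j}u_j-S^{p_j}u_j\|+\|S^{p_j}u_j-u_j\|,$$
so the sequences along which $\{u_j\}$ returns are closed under addition.

Given disjoint blocks $I_j$ of type $(r,h)$, denote the indices in (3) by $n(j,i)$. Let $p_j$ be the sum of the terms with $\epsilon_i=-1$. The terms with $\epsilon_i=1$ then sum to $p_j+h$, and both $\{p_j\}$ and $\{p_j+h\}$ are good. When $S$ is ANI, we write $\gamma_\ell',c_\ell'$ for the constants of $S^\ell$.

We divide the proof into six steps.

**Step 1.** *If $S^{m_n}x\to x$, then $x\in\widehat F(S)$. Moreover, $\Omega$ is closed and convex.*

Suppose first that $S$ is continuous and (E2) holds. The constant sequence $x$ returns along $\{p_j\}$ and $\{p_j+h\}$, so
$$S^hx=\lim_jS^h(S^{p_j}x)=x.$$
The orbit of $x$ is finite, and hence $S^{m_n}x=x$ for all large $n$. The least period of $x$ divides all these exponents. By (3), it equals $1$.

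Apply this to multiplication by $\zeta$ on $L^2(\sigma)$, regarded as a real Hilbert space, and to the vector $x=1$. Since $\|\zeta^{m_n}-1\|^2=2-2\operatorname{Re}\int\zeta^{m_n}d\sigma$, we find that (E2) implies (E3).

It therefore remains to treat an ANI mapping under (E3). We use the fact that the dynamics is asymptotically isometric, an idea familiar for nonexpansive semigroups [5]. For $v,w\in C$ and every $i\ge0$,
$$\limsup_j\|S^jv-S^jw\|\le\|S^iv-S^iw\|.$$
Hence $\lim_j\|S^jv-S^jw\|$ exists and is at most $\|v-w\|$. Fix $u\in\widehat F(S)$. The limits
$$\rho=\lim_j\|S^jx-u\|,\qquad \psi(\ell)=\lim_j\|S^{j+\ell}x-S^jx\|\quad(\ell\in\mathbb Z)$$
exist, and so does
$$\varphi(\ell)=\lim_j\langle S^{j+\ell}x-u,S^jx-u\rangle=\rho^2-\tfrac12\psi(\ell)^2.$$

Each finite matrix $(\varphi(i-\ell))$ is a limit of Gram matrices, so $\varphi$ is positive definite. By Herglotz's theorem, $\varphi(\ell)=\int\zeta^\ell d\sigma$ for a positive measure $\sigma$ of mass $\rho^2$. Since $\psi(m_n)\le\|S^{m_n}x-x\|\to0$, we have $\varphi(m_n)\to\rho^2$. By (E3), $\sigma$ vanishes off $\{1\}$. Thus $\psi\equiv0$.

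It follows that $S^{\ell+m_n}x\to x$ for each fixed $\ell\ge1$. Letting $n\to\infty$ in
$$\|S^\ell x-S^{\ell+m_n}x\|^2\le(1+\gamma_\ell')\|x-S^{m_n}x\|^2+c_\ell'$$
gives $\|S^\ell x-x\|^2\le c_\ell'$. Therefore $x\in\widehat F(S)$.

For the second assertion, take $u\in\widehat F(S)$, put $y=S^\ell u$ in (1), and let $\ell\to\infty$. This gives
$$\|S^{m_n}x-u\|^2\le(1+\gamma_n)\|x-u\|^2+c_n,\qquad\forall x\in C. \tag{5}$$
So $\widehat F(S)$ is contained in
$$G=\{u\in C:\limsup_n\|S^{m_n}x-u\|\le\|x-u\|\quad\forall x\in C\}.$$
The set $G$ is closed. It is convex because $\|S^{m_n}x-u\|^2-\|x-u\|^2$ is affine in $u$. Taking $x=u$ and using the first assertion gives $G\subset\widehat F(S)$. Finally, $VI(C,A)$ is closed and convex by Minty's lemma, which says that
$$VI(C,A)=\{u\in C:\langle Av,v-u\rangle\ge0\quad\forall v\in C\}. \tag{6}$$

**Step 2.** *Let $I_j$ be disjoint blocks of type $(r,h)$. If $u_j\rightharpoonup x$ and $\{u_j\}$ returns along $\{m_{n(j,i)}\}_j$ for $i=1,\dots,r$, then $x\in\widehat F(S)$.*

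We have $x\in C$, and we may assume that $\|u_j-x\|\to\rho$. Then
$$\|u_j-v\|^2\to\rho^2+\|x-v\|^2,\qquad\forall v\in H. \tag{7}$$
Fix $\ell\ge0$. The sequence $\{u_j\}$ returns along $\{\ell p_j\}$ and $\{\ell(p_j+h)\}$. Thus $v_j=S^{\ell p_j}u_j$ satisfies
$$v_j-u_j\to0,\qquad S^{h\ell}v_j-u_j\to0.$$
Suppose that $S^{h\ell}$ satisfies an inequality of the form (1) with constants $\gamma,c$. Applying it to $v_j$ and $x$, and using (7), we get $\|S^{h\ell}x-x\|^2\le\gamma\rho^2+c$. Consequently,
$$S^{h\ell_j}x\to x\quad\text{for every good sequence }\{\ell_j\}. \tag{8}$$

Put $N=h^2$. We claim that $x^{(s)}=\lim_\ell S^{N\ell+s}x$ exists for each residue $s$ modulo $N$.

If $S$ is continuous, apply (8) to $\{p_j\}$ and $\{p_j+h\}$. This gives $S^Nx=x$, and the claim follows. If $S$ is ANI, then (8) gives $S^{N\ell}x\to x$, whence
$$\limsup_\ell\|S^ix-S^{i+N\ell}x\|^2\le c_i'.$$
Taking $i\equiv s\pmod N$ large shows that $\{S^{N\ell+s}x\}_\ell$ is Cauchy.

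Pass to a subsequence on which $m_{n(j,i)}\equiv s_i\pmod N$ for each $i$. By (1) and (7),
$$\rho^2+\|x-x^{(s_i)}\|^2=\lim_j\|S^{m_{n(j,i)}}u_j-S^{m_{n(j,i)}}x\|^2\le\rho^2.$$
So the constant sequence $x$ returns along each $\{m_{n(j,i)}\}_j$. It therefore returns along every combination of these sequences with fixed positive integer coefficients. By the gcd condition, such combinations realize every residue modulo $N$. Hence $x^{(s)}=x$ for all $s$, which means that $x\in\widehat F(S)$.

**Step 3.** *Given $x_n\in C$, the point $y_n$ exists and is unique, and*
$$\|x_n-y_n\|\le\|x_n-\hat y_n\|\le b\|Ax_n\|. \tag{9}$$
*With $\tau=bk\mu<1$ and $D_n=\|x_n-\hat y_n\|^2+\|\hat y_n-t_n\|^2$, every $u\in\Omega$ satisfies*
$$\|z_n-u\|^2\le\|x_n-u\|^2-(1-\tau)\beta_nD_n+\theta_n(\|x_n-u\|). \tag{10}$$

The first line of (4) says that $\hat y_n\in VI(C,B)$, where
$$Bv=v-x_n+\lambda_n\mu Ax_n+\lambda_n(1-\mu)A\big((1-\delta_n)x_n+\delta_nv\big).$$
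This mapping is Lipschitz continuous and strongly monotone with modulus $1$. Hence $P_C(I-sB)$ is a contraction for small $s>0$, and $\hat y_n$ exists and is unique. Also
$$\|x_n-\hat y_n\|^2\le\langle Bx_n,x_n-\hat y_n\rangle,\qquad Bx_n=\lambda_nAx_n,$$
which proves (9).

By (2) and the inequality $\langle Ay_n,u-y_n\rangle\le0$,
$$\begin{aligned}
\|t_n-u\|^2&\le\|x_n-u\|^2-\|x_n-t_n\|^2+2\lambda_n\langle Ay_n,\hat y_n-t_n\rangle+e_n\\
&=\|x_n-u\|^2-D_n+2\langle x_n-\lambda_nAy_n-\hat y_n,t_n-\hat y_n\rangle+e_n.
\end{aligned}$$
By the definition of $\hat y_n$ and (2), the last inner product is at most
$$\lambda_n\mu\langle Ax_n-Ay_n,t_n-\hat y_n\rangle\le\tau\|x_n-\hat y_n\|\,\|t_n-\hat y_n\|\le\tfrac\tau2D_n.$$
Thus $\|t_n-u\|^2\le\|x_n-u\|^2-(1-\tau)D_n+e_n$. Convexity of the squared norm and (5) give
$$\|z_n-u\|^2\le(1-\alpha_n-\beta_n)\|x_n-u\|^2+\alpha_n\|y_n-u\|^2+\beta_n\big[(1+\gamma_n)\|t_n-u\|^2+c_n\big],$$
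and (10) follows.

**Step 4.** *The algorithm is well defined, and*
$$\|x_n-q\|^2+\|x_n-x_0\|^2\le\|q-x_0\|^2\le R^2. \tag{11}$$

In both versions, $Q_0=C$, $x_n=P_{Q_n}x_0$ and $C_n\cap Q_n\subset Q_{n+1}$, as long as these objects are defined. Each $C_n$ is closed and convex, since its defining inequality is affine in $z$.

If $q\in Q_n$, then (2) gives (11). Since $\theta_n$ is nondecreasing on $[0,\infty)$, (10) then gives $q\in C_n$. Hence $x_{n+1}$ exists and $q\in Q_{n+1}$. The claim follows by induction.

**Step 5.** *We have $\sum_n\|x_{n+1}-x_n\|^2<\infty$, and $y_n-x_n$, $z_n-x_n$ and $S^{m_n}x_n-x_n$ tend to zero. Every weak cluster point of $\{x_n\}$ lies in $VI(C,A)$.*

Since $x_{n+1}\in Q_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$
So $\|x_n-x_0\|$ is nondecreasing, and the series converges because $\{x_n\}$ is bounded. By (9), $\{\hat y_n\}$, $\{y_n\}$ and $\{Ay_n\}$ are bounded. As $y_n-\hat y_n=(1-\delta_n)(x_n-\hat y_n)$, we have $e_n\to0$. Hence $\theta_n\to0$ uniformly on bounded intervals.

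From $x_{n+1}\in C_n$ we get $z_n-x_n\to0$. Now (10) with $u=q$ yields $D_n\to0$, so $y_n-x_n\to0$ and $t_n-x_n\to0$. The identity
$$\beta_n(S^{m_n}t_n-x_n)=z_n-x_n-\alpha_n(y_n-x_n)$$
gives $S^{m_n}t_n-x_n\to0$. By (1), $S^{m_n}x_n-x_n\to0$.

For $v\in C$, the definition of $t_n$ gives $\lambda_n\langle Ay_n,v-t_n\rangle\ge\langle x_n-t_n,v-t_n\rangle$. Since $\lambda_n\ge a$,
$$\liminf_n\langle Av,v-y_n\rangle\ge\liminf_n\langle Ay_n,v-y_n\rangle\ge0.$$
The last assertion follows from (6).

**Step 6.** *The sequences converge strongly to $q$.*

In case (a), let $d_j$ be the diameter of $\{x_n:n\in I_j\}$. By the Cauchy–Schwarz inequality,
$$\sum_j\frac{d_j^2}{|I_j|}\le\sum_n\|x_{n+1}-x_n\|^2<\infty.$$
By (E1), we can pass to a subsequence of blocks along which $d_j\to0$ and $u_j=x_{\min I_j}$ converges weakly to some $x$. By (1) and Step 5, $\{u_j\}$ returns along each $\{m_{n(j,i)}\}_j$. Step 2 gives $x\in\widehat F(S)$.

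In cases (b) and (c), the sets $Q_n$ decrease. Hence
$$\|x_\ell-x_n\|^2\le\|x_\ell-x_0\|^2-\|x_n-x_0\|^2\qquad(\ell\ge n),$$
and $\{x_n\}$ converges strongly to some $x$. By (1) and Step 5, $S^{m_n}x\to x$. Step 1 gives $x\in\widehat F(S)$.

In every case, $\{x_n\}$ has a weak cluster point $x\in\Omega$. Therefore
$$\|q-x_0\|\le\|x-x_0\|\le\lim_n\|x_n-x_0\|,$$
and (11) gives $x_n\to q$. By Step 5, $y_n\to q$ and $z_n\to q$. $\square$

**Remarks.** (1) The bound $R$ need not be known. Start with any $R>0$, and restart with $2R$ whenever $C_n\cap Q_n=\emptyset$ or $\|x_{n+1}-x_0\|>R$. By Step 4, there is no restart once $R\ge\operatorname{dist}(x_0,\Omega)$. Conversely, if a run never restarts, Steps 5 and 6 produce a weak cluster point in $\Omega$ without using $q\in C_n$. That run thus has $R\ge\operatorname{dist}(x_0,\Omega)$, and it converges to $q$.

(2) The proof applies to any nonnegative tolerance that keeps $q$ in $C_n$ and tends to zero when $\{x_n\}$ is bounded. Under the hypotheses of [8], this includes the tolerance used there.

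(3) For discontinuous $S$, one cannot replace $\widehat F(S)$ by $F(S)$. On $[-1,1]$, put $Sx=x$ for $x<0$, $S0=1$, and $Sx=x/2$ for $x>0$. Then $S^\ell x\to\min\{x,0\}$ uniformly, so $S$ is ANI. But $F(S)=[-1,0)$ has no point nearest to $1$.

Taking $m_n=n$ gives a direct strengthening of [8, Theorem 1].

**Corollary 2.** *Let $A$ be monotone and $k$-Lipschitz continuous, and let $S$ be an ANI mapping with closed graph. Suppose that $\Omega=F(S)\cap VI(C,A)$ is nonempty, $R\ge\operatorname{dist}(x_0,\Omega)$, and (i)–(iii) hold. Then the CQ version of (4) with $m_n=n$ converges strongly to $P_\Omega x_0$.*

**Corollary 3.** *Condition (E1) holds, so that Theorem 1(a) applies, for each of the following sequences:*

1. *any sequence $m_n\to\infty$ with $m_{n+1}-m_n\in\{0,1\}$;*
2. *$m_n=p(n)\ge0$, where $p$ is a nonconstant integer-valued polynomial whose values have greatest common divisor $1$;*
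3. *the primes in increasing order;*
4. *$m_n=2^n+1$.*

*Proof.* It suffices to find infinitely many blocks of one type and one length. In the first case, use the indices at which $m_n$ increases.

In the second case, let $d=\deg p$. The $d$-th difference of $p$ is a positive constant, and it is a signed sum of $2^d$ terms taken from $d+1$ consecutive values. The $(d+1)$-st difference vanishes, so a common divisor of these values divides all values of $p$.

In the third case, use Zhang's theorem [14] that some $h$ occurs infinitely often as the difference of consecutive primes. In the fourth, $2m_n-m_{n+1}=1$. $\square$

By the first case, the number of evaluations of $S$ per step may grow arbitrarily slowly. The next example shows that the class of mappings has also grown.

**Example 4.** Let $a_j=(2j)!$, and let $\{m_n\}$ list $a_1,a_1+1,a_2,a_2+1,\dots$. Then (E1) holds. Give the integer $1$ the price $1$, and give $a_j$ and $a_j+1$ the price $1/j$. Let $\psi(\ell)$ be the least total price of a representation of $\ell\ge0$ as a sum of these integers. Then $\psi$ is subadditive and $\psi(0)=0$.

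On $\ell^2$, with orthonormal basis $\{\xi_i\}_{i\ge0}$, define a linear operator by
$$S\xi_i=\exp(\psi(i+1)-\psi(i))\,\xi_{i+1}.$$
Then $\|S^\ell\|=\exp\psi(\ell)$. So $S$ is continuous, fixes $0$, and satisfies (1). On the other hand,
$$\psi(a_j-1)\ge\frac{a_j-1}{j(a_{j-1}+1)}\to\infty.$$
By the uniform boundedness principle, $S$ has unbounded orbits. It is therefore neither ANI nor an asymptotically strict pseudocontraction in the intermediate sense, since such mappings have bounded orbits whenever they have a fixed point.

## 3. Sharpness of the conditions

In this section $\alpha_n=0$ and $\beta_n=\delta_n=1$. If $A=0$, then $z_n=S^{m_n}x_n$ and $\theta_n(R)=\gamma_nR^2+c_n$. In both versions we then have
$$\|S^{m_n}x_n-x_n\|^2\le\theta_n(R)\quad\Longrightarrow\quad x_{n+1}=x_n. \tag{12}$$

**Theorem 5.** *In (a)–(c) below, $A=0$ and $F(S)\neq\emptyset$.*

(a) *If (E3) fails, there are a bounded linear ANI mapping $S$ and a point $x_0\notin F(S)$ such that both versions stay at $x_0$, for every admissible choice of $R$, $\{\gamma_n\}$ and $\{c_n\}$.*

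(b) *If (E2) fails, there are a Lipschitz continuous mapping $S$, null sequences for which (1) holds, and a point $x_0\notin F(S)$ such that both versions stay at $x_0$.*

(c) *Let $I_1<I_2<\cdots$ be finite intervals with $\sum_j1/|I_j|<\infty$. There are exponents $m_n\to\infty$ for which all but finitely many $I_j$ have type $(2,1)$, a linear isometry $S$ of $\mathbb R^4$, a point $x_0$, and a null sequence $\{c_n\}$, such that the CQ version with $\gamma_n=0$ stays at a positive distance from $F(S)$.*

(d) *Theorem 1 is false if $b=1/(k\mu)$ is allowed.*

*Proof.* **(a)** Let $\sigma$ violate (E3), and let $U$ be multiplication by $\zeta$ on $L^2(\sigma)$. Then $d=\operatorname{dist}(1,F(U))>0$, and
$$\eta_\ell=d^{-2}\sup\{\|U^{m_n}1-1\|^2:m_n\ge\ell\}$$
decreases to zero. Let $T_\ell$ be the nilpotent weighted shift on $\mathbb R^{\ell+1}$ with weights $\sqrt{1+\eta_\ell},1,\dots,1$. Put
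$$S=U\oplus T_1\oplus T_2\oplus\cdots,\qquad x_0=(1,0,0,\dots),\qquad C=H.$$
Then $\|S^\ell\|^2=1+\eta_\ell$ for $\ell\ge1$, so $S$ is ANI. By homogeneity, (1) forces $\gamma_n\ge\eta_{m_n}$ whenever $m_n\ge1$. Since $R\ge d$, we get $\theta_n(R)\ge\|S^{m_n}x_0-x_0\|^2$ for every $n$. Now apply (12).

**(b)** If an integer $d\ge2$ divides all large $m_n$, the point mass at $\exp(2\pi\mathrm i/d)$ violates (E3), and (a) applies. So assume that there is no such $d$.

Let $B_r(N)$ be the set of signed sums of at most $r$ terms $m_n$ with $n\ge N$, including the empty sum. We claim that
$$\bigcap_NB_r(N)=\{0\}\qquad\text{for every }r. \tag{13}$$
Otherwise some $h\ge1$ has representations of bounded length with arbitrarily large indices. For each prime divisor of $h$, adjoin with coefficient $0$ a term of large index that it does not divide. This produces blocks of one type arbitrarily far out, so (E2) would hold.

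Following the idea of Zelenyuk and Protasov [13], we choose $N_1<N_2<\cdots$ so that
$$1\notin B_1(N_1)+\dots+B_j(N_j)\qquad\text{for every }j.$$
Suppose that $N_1,\dots,N_{j-1}$ have been chosen and no $N_j$ works. Take a representation of $1$ for each candidate $N_j$. Pass to a subsequence on which the pattern of terms and signs is fixed, and each index is either constant or tends to infinity. The terms with constant indices sum to some $g\in B_1(N_1)+\dots+B_{j-1}(N_{j-1})$, so $g\ne1$. The remaining terms represent $1-g$, contradicting (13).

Put $\varepsilon_n=1/j$ for $N_j\le n<N_{j+1}$, and $\varepsilon_n=1$ for $n<N_1$. Define
$$\nu(\ell)=\min\Big\{1,\ \inf\Big\{\sum_i\varepsilon_{n_i}:\ell=\sum_i\pm m_{n_i}\Big\}\Big\},\qquad\ell\in\mathbb Z.$$
Then $\nu$ is even and subadditive, $\nu(0)=0$, and $\nu(m_n)\le\varepsilon_n$. A representation of total weight less than $1$ uses no index below $N_1$, and fewer than $j$ terms with indices in $[N_j,N_{j+1})$. Hence $\nu(1)=1$.

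Let $H$ consist of the functions $f:\mathbb Z\to\mathbb R$ with $\|f\|^2=\sum_i2^{-|i|}f(i)^2<\infty$. Put
$$C=\{f:\mathbb Z\to[0,1]:|f(i)-f(j)|\le\nu(i-j)\ \ \forall i,j\},\qquad (Sf)(i)=f(i+1).$$
The set $C$ is closed and convex, with diameter at most $\sqrt3$. The mapping $S:C\to C$ is $\sqrt2$-Lipschitz, and its fixed points are the constants. Also $\|S^{m_n}f-f\|\le\sqrt3\,\varepsilon_n$ on $C$. Thus (1) holds with $\gamma_n=0$ and $c_n=24\varepsilon_n$. By (12), the algorithm stays at the nonconstant function $x_0=\nu\in C$.

**(c)** Let $C=H=\mathbb C^2$, regarded as a real space, and write $x=(f_1,f_2)$. Put $x_0=(1,1)$ and $Sx=(\zeta_1f_1,\zeta_2f_2)$, where $(\zeta_1,\zeta_2)$ generates a dense subgroup of $\mathbb T^2$. Then $F(S)=\{0\}$, and every diagonal unitary $V$ is approximated by arbitrarily high powers of $S$.

We choose $m_n$ and $c_n$ as the iteration proceeds. A step is *idle* if $c_n=\|S^{m_n}x_n-x_n\|^2$, in which case $x_{n+1}=x_n$. It is *active* if $c_n=0$.

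*Active steps.* Let $\Sigma=\{x:\langle x,x_0-x\rangle=0\}$. Consider an active step from $x\in\Sigma$, $\|x\|<1$, with a diagonal unitary $V$ in place of $S^{m_n}$. Put $w=x_0-x$ and $g=x-Vx$, and let a prime denote the component orthogonal to $w$. The two constraints are $\langle w,z\rangle\le0$ and $\langle g,z\rangle\le0$. The new point is
$$x^+=x-\kappa g',\qquad\kappa=\frac{\|g\|^2}{2\|g'\|^2},\qquad\text{provided }g'\ne0\text{ and }\kappa\|g\|<\|w\|. \tag{14}$$
Indeed, $\langle g,x\rangle=\|g\|^2/2$, so $x^+$ is orthogonal to $w$ and $g$. Moreover, $x_0-x^+$ is a nonnegative combination of $w$ and $g$. The same facts give $x^+\in\Sigma$ and $\|x^+\|\le\|x\|$.

Suppose that $V$ rotates only coordinate $s\in\{1,2\}$, by a small angle $\omega>0$. Let $v$ have $s$-th coordinate $\mathrm ie^{\mathrm i\omega/2}f_s$ and other coordinate zero. Then $g=-2\sin(\omega/2)v$. On $O_s=\{x:\|x\|<1,\ f_s\ne0\}$ we have $v'\neq0$, because the other coordinate of $w$ is nonzero. Formula (14) becomes
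$$x^+=x+\sin(\omega/2)\frac{\|v\|^2}{\|v'\|^2}v'=x+\omega X_s(x)+O(\omega^2), \tag{15}$$
where $X_s$ is a smooth nonvanishing vector field on $O_s$. On each compact subset of $O_s$ the remainder is uniform, and the proviso in (14) holds for all small $\omega>0$.

*The two flows.* On $\Sigma$, the field $X_s$ is orthogonal to $x$ and $w$. It is therefore tangent to the two-dimensional spheres
$$\Sigma_\rho=\{x:\|x\|=\rho,\ \operatorname{Re}(f_1+f_2)=\rho^2\},\qquad\tfrac14\le\rho\le\tfrac12.$$
Its coordinate $3-s$ is a real multiple of $1-f_{3-s}$. So it is also tangent to the circle
$$\Gamma_s(\rho)=\Sigma_\rho\cap\{\operatorname{Im}f_{3-s}=0\}.$$
This circle lies in $O_s$, since $f_s=0$ would give $\rho=\rho^2$. Hence it is a periodic orbit of $X_s$. By compactness, the periods have a common bound $T$. The points of $\Sigma_\rho$ with $f_{3-s}=0$ are given by $f_s=\rho^2\pm\mathrm i\sqrt{\rho^2-\rho^4}$, and both lie on $\Gamma_s(\rho)$.

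By compactness and continuous dependence on initial data, there is $\eta>0$ with the following property. If $x\in\Sigma_\rho$ and $|f_1|\le\eta$, then the $X_2$-trajectory of $x$ on $[0,T]$ stays in a fixed compact subset of $O_2$, and $\operatorname{Im}f_2$ takes both signs on it. The trajectory therefore meets $\Gamma_1(\rho)$ at some time $t\in(0,T]$. From there, the flow of $X_1$ reaches a point with $f_2=0$ at some time $\tilde t\in(0,T]$.

Follow these two arcs by $N$ steps (15) of angle $t/N$ and then $N$ steps of angle $\tilde t/N$. The standard error estimate for one-step methods gives an endpoint error $O(1/N)$, uniformly in $x$. Formula (14) is continuous in $(x,V)$ and its proviso is open. So these finitely many rotations may be replaced by arbitrarily high powers of $S$. We obtain constants $M$ and $N_0$ with the following property, which also holds with the coordinates interchanged.

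> **(∗)** Let $N\ge N_0$, $x\in\Sigma$, $\frac14\le\|x\|\le\frac12$ and $|f_1|\le\eta$. Then $2N$ active steps, with arbitrarily large exponents, lead to a point $\tilde x\in\Sigma$ with $|\tilde f_2|<M/N$ and $\|x\|-M/N<\|\tilde x\|\le\|x\|$.

*The exponents.* Put $L_j=\lfloor(|I_j|-2)/2\rfloor$. Choose $j_0\ge2$ so that $L_j\ge N_0$ for $j\ge j_0$ and
$$\sum_{j\ge j_0}M/L_j<\min\{\eta,1/8\}.$$
Make step $0$ active. Then $x_1=(x_0+S^{m_0}x_0)/2\in\Sigma$, and we choose $m_0$ so that $x_1$ has $|f_1|<\eta$ and $3/8<\|x_1\|<1/2$.

Suppose that we enter $I_j$, $j\ge j_0$, with the first coordinate small. Choose $m\ge\max I_j$ such that $S^m$ is within $1/j$ of $\operatorname{diag}(\bar\zeta_1,1)$. Then $S^{m+1}$ is within $1/j$ of $\operatorname{diag}(1,\zeta_2)$. Inside $I_j$, perform an idle step with exponent $m$, then (∗) with $N=L_j$, and then an idle step with exponent $m+1$. In the next block, interchange the coordinates. Make all remaining steps idle, with $\|S^{m_n}-I\|\le1/n$. All exponents can be chosen with $m_n\ge n$.

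Each $I_j$ with $j\ge j_0$ has type $(2,1)$. For $j>j_0$, the two special idle steps satisfy $\sqrt{c_n}\le2M/L_{j-1}+1/j$ and $\sqrt{c_n}\le2M/L_j+1/j$, respectively. Hence $c_n\to0$. The total loss of norm after step $0$ is less than $1/8$. So (∗) applies in every block, and $\|x_n\|\ge1/4$ for all $n$.

**(d)** Take $C=H=\mathbb R$, $Ax=kx$, $S=I$, $x_0=1$ and $\lambda_n=1/(k\mu)$. Then $y_n=0$ and $z_n=t_n=x_n$. Thus $x_n=1$ for every $n$, whereas $\Omega=\{0\}$. $\square$

Theorems 1 and 5 give the following characterizations. Here "for all data" refers to all $H$, $C$, $A$, starting points and parameters allowed in Theorem 1, with $\Omega\ne\emptyset$.

**Corollary 6.** *Let $m_n\to\infty$.*

1. *The shrinking version converges to a point of $\Omega$ for all data with $S$ ANI if and only if (E3) holds.*
2. *It does so for all data with $S$ continuous and satisfying (1) if and only if (E2) holds.*
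3. *If $m_n$ is a polynomial in $n$, then the CQ version does so for all data in either class if and only if $\gcd_n m_n=1$.*

Coprimality alone is not enough in general. Consecutive Fibonacci numbers $F_n$ are coprime, but $F_n\phi-F_{n+1}\to0$ for $\phi=(1+\sqrt5)/2$. The point mass at $\exp(2\pi\mathrm i\phi)$ therefore violates (E3), and both versions can fail with $m_n=F_n$.

## References

[1] C. Badea, S. Grivaux and É. Matheron, Rigidity sequences, Kazhdan sets and group topologies on the integers, J. Anal. Math., 143 (2021) 313–347.

[2] H. H. Bauschke, J. Chen and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

[3] V. Bergelson, A. del Junco, M. Lemańczyk and J. Rosenblatt, Rigidity and non-recurrence along sequences, Ergodic Theory Dynam. Systems, 34 (2014) 1464–1502.

[4] L.-C. Ceng, N. Hadjisavvas and N.-C. Wong, Strong convergence theorem by a hybrid extragradient-like approximation method for variational inequalities and fixed point problems, J. Global Optim., 46 (2010) 635–646.

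[5] C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal., 13 (1973) 97–106.

[6] C.-S. Ge, Strong convergence of iterative algorithms with variable coefficients for asymptotically strict pseudocontractive mappings in the intermediate sense and monotone mappings, Fixed Point Theory Appl., 2012 (2012), Article 68.

[7] N. Nadezhkina and W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz continuous monotone mappings, SIAM J. Optim., 16 (2006) 1230–1241.

[8] E. Naraghirad, N.-C. Wong and J.-C. Yao, Strong convergence theorems by a hybrid extragradient-like approximation method for asymptotically nonexpansive mappings in the intermediate sense in Hilbert spaces, J. Inequal. Appl., 2011.

[9] D. R. Sahu, H.-K. Xu and J.-C. Yao, Asymptotically strict pseudocontractive mappings in the intermediate sense, Nonlinear Anal., 70 (2009) 3502–3511.

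[10] A. Sipoș, Construction of fixed points of asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, arXiv:2008.03930.

[11] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., 341 (2008) 276–286.

[12] P. Tseng and D. P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, Math. Programming, 38 (1987) 303–321.

[13] E. G. Zelenyuk and I. V. Protasov, Topologies on abelian groups, Math. USSR-Izv., 37 (1991) 445–460.

[14] Y. Zhang, Bounded gaps between primes, Ann. of Math., 179 (2014) 1121–1174.
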